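# Optimal Clustering in Stable Instances with Θ(log² n) Exact Comparisons

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study *k*-medoids clustering when distances can be compared but not measured. In the model of Bianchi and Penna, exact comparisons have *high cost*, while *low-cost* comparisons suffer from persistent random errors. Their polynomial-time exact algorithm for perturbation-stable instances uses $O(kn^2\log n)$ high-cost and $O(k^2n^4\log n)$ low-cost operations. For every fixed stability parameter $\gamma>2$ and every $k$, we reduce these numbers to $O(\log^2 n)$ and $O(n^2\log n)$. Our low-cost operations compare only two single distances. Among algorithms with this property the high-cost bound is optimal, since $\Omega(\log^2 n)$ operations are necessary when $n^c\le k\le n^{1-c}$. For instances with small cluster radius, we eliminate same-cluster queries and all dependence on the cluster sizes, using $O(\log n)$ high-cost and $O(nk\log n)$ low-cost operations.

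**Keywords:** clustering; perturbation stability; medoids; ordinal queries; persistent errors; lower bounds

## 1. Introduction

In *k*-medoids clustering, we split $n$ points of a metric space into $k$ clusters and choose a center in each, so that the total distance from the points to their centers is minimum. The problem is NP-hard. It becomes tractable on *γ-perturbation-stable* instances, whose optimal partition survives any distortion of the metric by a factor of at most $\gamma$. For $\gamma\ge2$, the optimum is obtained by deleting the right $k-1$ edges from a minimum spanning tree [2,3].

Bianchi and Penna [1] asked how to carry out this computation when:

- The input is accessible only through *comparisons* between sums of distances;
- Cheap comparisons are *noisy*, and repeating them does not help;
- Reliable comparisons are available, but *expensive*.

On general stable instances, all of their exact algorithms need polynomially many expensive comparisons. This leaves the following question:

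*How many reliable answers does it really take to find the optimal clustering?*

### 1.1. Our Contribution

We show that $O(\log^2 n)$ reliable answers suffice, whatever the number of clusters, their sizes, and the range of the distances.

#### 1.1.1. The Model

We work in the model of [1] (see Section 2) and use less than its full power. Our low-cost operations only ask "is $d(x,y)>d(x',y')$?". In particular, we never imitate a repeated comparison by adding the same edges to both sides, a device that [1] (Observation 1) deliberately excludes.

#### 1.1.2. Algorithms and Bounds for k-Medoids

Table 1 compares our bounds with the earlier ones.

- Our main result (Theorem 1) is a polynomial-time exact algorithm for every fixed $\gamma>2$. It uses $O(\log^2n)$ high-cost operations *in total*. For these instances it answers the first open question of [1], which asked for a cheaper construction of the spanning tree.
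- The bound is tight for algorithms whose low-cost operations compare single distances (Theorem 3). The lower bound holds even if these operations never err and the high-cost oracle answers arbitrary yes/no questions.
- Under the radius assumption of [1] (Theorems 5 and 6), $O(\log n)$ high-cost operations suffice and no same-cluster query is needed (Theorem 4).

**Table 1.** Exact algorithms. Here $\Delta$ is the ratio of the largest to the smallest distance, and $p_1\le1/k$ is the fraction of points in the smallest cluster. The costs of the two phases of [1] add up. Our bounds treat $\gamma$ as a constant.

| Algorithm | Instances | High-Cost | Low-Cost |
|---|---|---|---|
| [1], Phase 1 | $\gamma>2$ | $O(\frac{\Delta}{\gamma-2}n\log^2n)$ | $O(n^2\log n)$ |
| [1], Phase 2 (DP) | $\gamma\ge2$ | $O(kn^2\log n)$ | $O(k^2n^4\log n)$ |
| **Theorem 1** | $\gamma>2$ | $O(\log^2n)$ | $O(n^2\log n)$ |
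| **Theorem 3** | any $\gamma$; $n^c\le k\le n^{1-c}$ | $\Omega(\log^2n)$ | unlimited, on single distances |
| [1], Theorem 5 | small radius | $O(\frac{\log^2n}{p_1})$, plus $O(\frac{k\log k}{p_1})$ same-cluster queries | $O((\frac{\log k}{p_1}+n)k\log n)$ |
| **Theorem 4** | small radius | $O(\log n)$ | $O(nk\log n)$ |

Theorem 1 does not cover the endpoint $\gamma=2$, and its hidden constant is very large. If high-cost operations may compare *multisets* of edges, an extension considered in [1] (Observation 5), the same query bounds hold for every $\gamma>1$, with running time $n^{O(k)}$ (Theorem 2).

#### 1.1.3. Techniques and Relation to Prior Work

Comparisons between sets cannot estimate distances. For example, if one length lies in $(0,1)$ and all others are integers, no answer depends on its value. We instead learn weights that correctly order any two edge sets whose lengths differ by a factor $1+\epsilon$ (Lemma 6). These weights need not be a metric or be close to $d$, so stability does not apply to them directly. The second ingredient is therefore a gap property: within a suitable family of tree partitions, every wrong solution loses to the right partition by a constant factor on the edges where the two differ (Lemma 13).

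Separate accounting of the two costs comes from [5], and approximate sorting from [4]. The use of a spanning tree followed by dynamic programming is due to [3]. Perturbing the metric in favor of a candidate solution is a standard device in the study of stability (see, e.g., [14]). Our warm-up uses the threshold searches of Amanatidis et al. [11], and Section 4 uses sampling and filtering in the spirit of [15]. Auxiliary weights are also built from bundle comparisons in fair division [12], and general optimization with set comparisons is studied in [13]. Both works allow polynomially many comparisons.

Clustering with noisy comparisons of two distances was studied in [6–9]. Galhotra et al. [7] showed that such comparisons alone cannot give a good approximation for *k*-median, and added an oracle returning numerical distances. The closest later result is that of Raychaudhury et al. [8]. They obtain a *constant-factor approximation* on arbitrary instances with $\tilde O(nk)$ noisy comparisons and polylogarithmically many *numerical* queries. We use more noisy comparisons and assume stability, but we obtain the *exact* optimum from a tight number of *one-bit* answers. Without a strong oracle, [9] obtains a constant approximation with $k\,\mathrm{polylog}\,n$ centers. Noisy numerical distances are treated in [10], and stable instances with same-cluster queries in [16].

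## 2. Model and Preliminary Definitions

An instance is a metric space $(X,d)$ on $n$ points, with positive distances between distinct points, and an integer $2\le k<n$. An *edge* is an unordered pair of points. The *length* of an edge set $A$ is $d(A)=\sum_{e\in A}d(e)$, and other functions are summed over sets in the same way.

A *solution* is a partition of $X$ into $k$ *parts*, together with a center in each part. Its cost is $\sum_x d(x,z(x))$, where $z(x)$ is the center of the part of $x$. The minimum cost is $\mathrm{OPT}$.

### 2.1. Stable Instances

**Definition 1** (stability). *An instance is γ-stable if one partition $C^*=\{C_1,\dots,C_k\}$ is the unique optimal partition for every metric $d'$ with $d/\gamma\le d'\le d$.*

We reserve the word *cluster* for the sets $C_i$, and call their optimal centers *medoids*. An edge is *internal* if its ends lie in one cluster, and *crossing* otherwise. Let
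$$\mathrm{sep}(B)=\min\{d(u,v):u\in B,\ v\notin B\},\qquad \sigma=\min_i\mathrm{sep}(C_i).$$
By scaling, any metric between $d$ and $\beta d$, with $\beta\le\gamma$, is $(\gamma/\beta)$-stable with the same clusters.

**Lemma 1** (center proximity [2,3]). *In a γ-stable instance, any medoids $c_1,\dots,c_k$ satisfy $d(x,c_j)>\gamma\, d(x,c_i)$ for all $x\in C_i$ and $j\ne i$.*

More generally, call points $c_i\in C_i$ *α-proximal* if $d(x,c_j)\ge\alpha\, d(x,c_i)$ for all such $x$ and $j$. Let $x\in C_i$ and $y\in C_j$ with $i\neq j$. The triangle inequality gives $d(x,y)\ge\alpha d(x,c_i)-d(y,c_j)$, and symmetrically. Hence
$$d(x,y)\ge(\alpha-1)\max\{d(x,c_i),d(y,c_j)\}.\tag{1}$$
For $\alpha\ge2$, applying (1) to $(u,c_j)$ and to $(x,y)$ gives
$$d(u,c_i)\le d(c_i,c_j)\le3d(x,y)\qquad\text{for all }u\in C_i.\tag{2}$$

**Lemma 2** (crossing edges at a discount). *Consider any solution of a γ-stable instance, and let $Y$ be the set of points $x$ for which $(x,z(x))$ is crossing. Then*
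$$\mathrm{OPT}\le\sum_{x\notin Y}d(x,z(x))+\frac1\gamma\sum_{x\in Y}d(x,z(x)).$$

**Proof.** Divide all crossing lengths by $\gamma$, and let $d'$ be the resulting shortest-path metric. Then $C^*$ is the unique optimum for $d'$, say with medoids $c'_i$. By uniqueness, every point is strictly closer to its own medoid than to any other.

A shortest path from $x\in C_i$ to $c'_i$ cannot visit a point $y\in C_j$ with $j\ne i$. Otherwise, continuing from $y$ to $c'_j$ would give $d'(x,c'_j)<d'(x,c'_i)$. Thus $d'(x,c'_i)=d(x,c'_i)$, and the optimum for $d'$ is at least $\mathrm{OPT}$. It is at most the right-hand side. □

### 2.2. Comparisons and Errors

A *high-cost* operation takes two edge sets $A,B$ and reports correctly whether $d(A)>d(B)$. A *low-cost* operation answers the same question, but errs with probability at most a constant $p<1/16$. Errors are independent across pairs, and a repeated question receives the same answer. We break ties consistently by always presenting two objects in a fixed index order.

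### 2.3. Performance Evaluation

As in [1,5], $O\langle h,l\rangle$ stands for $O(h)$ high-cost and $O(l)$ low-cost operations. The algorithms know $k$ and $\gamma$. They stop if they exceed their stated budgets, so all cost bounds hold in the worst case.

### 2.4. Two Algorithmic Tools

A list has *dislocation* $D$ if the position of each element differs from its true rank by at most $D$. Two inverted elements then have ranks within $2D$, so every sublist has dislocation $2D$.

**Lemma 3** (approximate sorting [4]; see also [9], Lemma 2.1). *Let $F$ be an edge set chosen independently of the errors. In polynomial time, and with $O((|F|+n)\log n)$ low-cost comparisons of single edges, one can list $F$ so that the dislocation is $O(\log n)$ with probability at least $1-1/n$.*

This is our only use of low-cost operations. Below, an *item* is a nonempty set of edges.

**Lemma 4** (exact searching). *Given polynomially many items, listed by length with dislocation $D=O(\log n)$, each of the following takes $O(\log n)$ high-cost operations:*

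1. *Finding the item of rank $r$ and the set of items preceding it;*
2. *Finding all items of length at most a threshold, if one operation tests one item;*
3. *Finding the smallest initial segment of the true order with a given property, if the property passes to supersets and is testable with $O(1)$ operations.*

**Proof.** For the first task, only positions $r-D,\dots,r+D$ are in doubt, and we apply linear-time selection to them.

For the second, binary search finds two adjacent positions whose items are, respectively, at most and above the threshold (using sentinels at the ends). Only items within $2D$ positions of these remain in doubt, and we test them all.

For the third, binary search finds the smallest prefix of the *list* with the property. If it has $J$ items, the required segment has between $J-D$ and $J+D$ items. Extract the items with these ranks as in the first task, and bisect them by repeated median selection, at total cost $O(D)$. □

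## 3. Clustering in Stable Instances

**Theorem 1** (main result). *Fix $\gamma>2$. There is a polynomial-time algorithm that, for every $k$ and every γ-stable instance, returns the optimal partition with probability at least $1-1/n$, using*
$$O\langle\log^2n,\ n^2\log n\rangle$$
*operations. Every low-cost operation compares two single edges.*

The algorithm first sorts all edges by Lemma 3. In Sections 3.1–3.4 we assume that this succeeds. The remaining steps are deterministic.

**Surrogate Single-Linkage:**

- **Phase 0 (Learn Weights):** Use $O(\log^2n)$ high-cost operations to compute edge weights $w$.
- **Phase 1 (Spanning Tree):** Compute a minimum spanning tree $T$ for $w$.
- **Phase 2 (Remove Edges):** Return an *admissible* partition of $T$ (Definition 2) of minimum weight.

### 3.1. Warm-Up: Comparing Multisets

We first locate the relevant range of lengths. By Lemma 4, find the smallest initial segment of edges that leaves $k$ connected components. Let $f_0$ be its last edge and let $\tau=d(f_0)$. Choose a root in each component, and let $F_0$ consist of the edges joining the points to their roots.

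**Lemma 5** (reference length). *Let $\gamma>1$. Then $\mathrm{OPT}\le d(F_0)\le n^2\tau$. Moreover, there is a set $F$ of at most $n$ edges with $d(F)>\tau$, each of length at most $\frac{\gamma(\gamma+1)}{(\gamma-1)^2}\sigma$. For $\gamma\geq2$ this length is at most $6\sigma$.*

**Proof.** The set $F_0$ describes a solution whose edges have length at most $n\tau$.

Let $c_1,\dots,c_k$ be medoids, let $C_i,C_j$ be clusters at distance $\sigma$, and put $F=\{(x,c_j):x\in C_i\}$. By (1), we have $d(c_i,c_j)\le\frac{\gamma+1}{\gamma-1}\sigma$, and $d(x,c_j)\le\frac{\gamma}{\gamma-1}d(c_i,c_j)$ for $x\in C_i$.

Let $x^*$ be a point farthest from its medoid, at distance $R$. The edges of length at most $R$ leave at most $k$ components, so $R\ge\tau$. If $x^*\in C_i$, then $d(F)>R$ by Lemma 1. Otherwise, assign $C_i$ to $c_j$ and make $x^*$ a singleton. This different partition costs at most $\mathrm{OPT}+d(F)-R$, so again $d(F)>R$. □

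If edges may be repeated in a comparison, $f_0$ can serve as a unit of measure.

**Theorem 2.** *Fix $\gamma>1$, and suppose high-cost operations accept multisets. With probability at least $1-1/n$, the optimal partition can be found with $O\langle\log^2n,n^2\log n\rangle$ operations in time $n^{O(k)}$. For $\gamma=2$, it can also be found in polynomial time with $O\langle n\log n,n^2\log n\rangle$ operations.*

**Proof.** Fix a rational $\beta\in(1,\sqrt\gamma\,]$. Consider the thresholds $\beta^j\tau$ with $|j|\le C\log n$, for a large constant $C$. Let $\xi$ and $\Xi$ be the smallest and the largest of them. One multiset comparison tests an edge against a threshold. By Lemma 4, $O(\log^2n)$ operations therefore round every length up to the next threshold, capped at $\Xi$. Let $\hat d$ be the resulting shortest-path metric, which we know in units of $\tau$.

Define $d_1$ in the same way, but with all $j\in\mathbb Z$. It is $\sqrt\gamma$-stable, its optimum is $\mathrm{OPT}_1\le\beta n^2\tau$, and
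$$\min\{d_1,\Xi\}\le\hat d\le d_1+n\xi .$$
So $C^*$ has $\hat d$-cost at most $\mathrm{OPT}_1+n^2\xi$. A solution with any other partition uses a crossing edge. By Lemma 2, its $\hat d$-cost is at least $\min\{\Xi,\ \mathrm{OPT}_1+(1-\gamma^{-1/2})\sigma\}$. Lemma 5 gives $\sigma=\Omega(\tau/n)$. Hence, for large $C$, the unique optimum for $\hat d$ is $C^*$, and we find it by trying all sets of centers.

For $\gamma=2$, compute a true minimum spanning tree, spending $O(\log n)$ operations on each step of Kruskal's algorithm (Lemma 4). The clusters are subtrees of it, and the cheapest partition of a tree into $k$ subtrees can be found in polynomial time [3]. Apply this with the costs $\hat d$. □

From now on, all comparisons are between ordinary sets.

### 3.2. Phase 0: Learning Surrogate Weights

**Lemma 6** (faithful weights). *Fix $\epsilon\in(0,1]$. Let $M$ be a set of edges, listed with dislocation $O(\log n)$, whose lengths lie in $O(1)$ intervals of the form $[v,n^2v]$. With $O(\log^2n)$ high-cost operations and in polynomial time, one can compute positive weights $w$ on $M$ such that, for all $A,B\subseteq M$,*
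$$d(A)>(1+\epsilon)d(B)\quad\Longrightarrow\quad w(A)>w(B).$$

Let $Q=\lceil120/\epsilon\rceil$ and $\eta=1/Q$. A *scale* is an interval $[2^j,2^{j+1})$. The lengths of all nonempty subsets of $M$ occupy only $O(\log n)$ scales. We shall repeatedly pack items into bundles, until each scale holds so few items that exhaustive testing is affordable. The items always partition $M$.

#### 3.2.1. Groups and Bundles

**Lemma 7** (grouping). *Items listed with dislocation $D=O(\log n)$ can be divided into groups, using $O(\log^2n)$ high-cost operations, so that lengths within a group differ by a factor of at most $1+\eta$ and each scale meets $O(1)$ groups.*

**Proof.** We process the ranks in increasing order, in rounds. If at most $Q+1$ items remain, each becomes a group. Otherwise, take the $Q+1$ shortest remaining items as *references*. Let $v_0$ and $v_1$ be the smallest and the largest of their lengths.

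To *test* $Q$ items, compare their union with the union of the references. If it is not longer, the test passes, and some tested item has length at most $(1+\eta)v_1$. If it is longer, some tested item has length above $(1+\eta)v_0$.

We maintain ranks $lo<hi$. The item of rank $lo$ has length at most $(1+\eta)v_1$. The item of rank $hi$, if it exists, has length above $(1+\eta)v_0$. Initially $lo$ is the rank of the last reference and $hi$ is one past the end.

While $hi-lo>10(D+Q)$, test the $Q$ items starting at *position* $j=\lfloor(lo+hi)/2\rfloor$. Set $lo=j-D$ if the test passes, and $hi=j+Q+D$ otherwise. Each test shrinks the gap by a constant factor.

Next, extract the $O(D)$ items with ranks between $lo$ and $hi$. While $hi-lo>10Q$, select and test the $Q$ items of middle *rank*. Move $lo$ to the first of these ranks if the test passes, and move $hi$ to the last otherwise. The selection costs decrease geometrically, so the whole round costs $O(\log n)$.

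The items after the references, up to rank $lo$, have lengths in $[v_1,(1+\eta)v_1]$ and form one group. The references and the items strictly between $lo$ and $hi$ become singleton groups. A round thus creates $O(1)$ groups and raises $v_0$ by a factor above $1+\eta$. Hence $O(1)$ rounds meet each scale, and there are $O(\log n)$ rounds. □

In each group, identify in order the $Q$ shortest and the $Q$ longest items, and call them *extreme*. This costs $O(\log^2n)$ overall. Now divide each group into *bundles*. While $m'>3Q$ items remain, bundle $\lfloor m'/3\rfloor$ remaining non-extreme items. Each of the last items, at most $3Q$ in number, is a bundle by itself.

**Lemma 8** (bundling). *The bundles have the following properties:*

1. *If a group has $m$ items and $a+b\le m$, two disjoint families of its bundles contain exactly $a$ and $b$ items.*
2. *If each scale holds at most $s\ge2$ items, then each scale holds $O(\log s)$ bundles.*
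3. *The bundles can be listed with dislocation $O(\log n)$ using $O(\log^2n)$ high-cost operations.*

**Proof.** For the first claim, take three bins of capacities $a$, $b$, and $m-a-b$. Put the bundles, in order of creation, into a bin with the most free space. That space is at least $m'/3$, so every bundle fits.

Arrange the bundles of a group in a *chain*: first the singletons, sorted, and then the others by increasing size. Each non-singleton is at least $1.3$ times as long as its predecessor. Hence any $3Q+3$ consecutive members of a chain span a factor of at least 2, and a chain has $O(1)$ members per scale. A group has at most $2s$ items, so only groups from $O(\log s)$ scales contribute bundles to a given scale. This proves the second claim.

For the third claim, merge the $O(\log n)$ chains in batches. Among the chains with at least $3Q+3$ remaining members, take the shortest $(3Q+3)$-th member as a pivot. Output all remaining bundles up to the pivot, in any order. This batch has $O(\log n)$ members, costs $O(\log n)$ operations, and at least doubles the smallest remaining length. So there are $O(\log n)$ batches. When no chain is long enough, output the rest as a last batch. The batches are in the correct order, which bounds the dislocation. □

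#### 3.2.2. Proof of Lemma 6

**The queries.** Start with the edges as items. Group and bundle three times, using the bundles of one level as the items of the next. The number of items per scale drops from at most $n^2$ to $O(\log n)$, then to $O(\log\log n)$, and finally to $s=O(\log\log\log n)$. Sort the $O(s\log n)$ final items exactly, as $I_1,I_2,\dots$.

Since each scale holds at most $s$ of them, there is an $H=O(s\log s)$ such that the *tail* $\bigcup_{j<i-H}I_j$ has length at most $\eta\, d(I_i)$ for every $i$. For every $i$ and all disjoint subfamilies $A,B$ of $\{I_{i-H},\dots,I_i\}$, compare $A$ with the union of $B$ and this tail. The number of these *final tests* is $O(3^Hs\log n)=(\log n)^{1+o(1)}$.

**The weights.** Let $w\ge1$ be any solution of the following linear constraints:

- Any two items $I,I'$ of a group satisfy $w(I)\le(1+\eta)w(I')$.
- In each group, $w$ weakly respects the known order of the extreme items, among themselves and relative to the other items.
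- If a final test found its first set longer, then that set outweighs the second by at least 1.

A large multiple of $d$ is feasible, so linear programming finds $w$ in polynomial time.

**Correctness.** Suppose $d(A)>(1+\epsilon)d(B)$. After removing common edges, $A$ and $B$ are disjoint. Put $\mu=d(A)+d(B)$, so that $d(A)-d(B)>\epsilon\mu/3$. We turn $(A,B)$ into a final test without ever increasing $w(A)-w(B)$.

At each level, treat every group separately. Suppose it has $m$ items, of which $a$ are in $A$ and $b$ are in $B$.

If $a+b\le Q$, give $A$ the $a$ shortest items and $B$ the $b$ longest ones instead. These are singleton bundles, and $w(A)-w(B)$ does not increase.

If $a+b>Q$, let $r=\lceil\eta(a+b)\rceil\le2\eta(a+b)$, and set
$$a'=\max\{a-r,0\},\qquad b'=\min\{b+r-(a-a'),\,m\}.$$
Then $a'+b'\le m$. Give $A$ and $B$ disjoint families of bundles with $a'$ and $b'$ items. If $b'=m$, the difference clearly does not increase. Otherwise $(a-a')+(b'-b)=r$. With $v$ the least weight in the group, the difference then decreases by at least
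$$\big(a-(1+\eta)b\big)v-\big((1+\eta)a'-b'\big)v=\big(r-\eta(a'+b)\big)v\ge0 .$$

In both cases, each side gains or loses at most $2\eta(a+b)$ items of the group, and their lengths agree within a factor $1+\eta$. So one level changes each of $d(A)$ and $d(B)$ by at most $5\eta$ times their current sum. That sum grows by a factor of at most $1.1$.

After three levels, let $I_i$ be the last final item in $A\cup B$. Remove its tail from $A$ and add the whole tail to $B$. This does not increase $w(A)-w(B)$, and it changes each length by at most $\eta\, d(I_i)$.

In total, $d(A)-d(B)$ has changed by less than $36\eta\mu<\epsilon\mu/3$, so it is still positive. The pair is now a final test whose first set is longer. Its weight difference is therefore positive, and so was the original one. □

#### 3.2.3. Very Short and Very Long Edges

We give a pair $(x,x)$ length and weight zero.

**Lemma 9** (surrogate weights). *Let $\gamma\ge2$ and fix $\epsilon\in(0,1]$. With $O(\log^2n)$ high-cost operations and in polynomial time, one can compute edge weights in $[0,\infty]$ such that:*

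- **(W1)** *Internal edges have finite weight, and crossing edges have positive weight.*
- **(W2)** *If $w(e)\le w(f)$, then $d(e)\le(1+\epsilon)d(f)$, unless $w(e)=w(f)\in\{0,\infty\}$.*
- **(W3)** *If $w(B)<\infty$ and $d(A)>(1+\epsilon)d(B)+\epsilon\sigma$, then $w(A)>w(B)$.*

**Proof.** Give weight $\infty$ to the edges longer than $d(F_0)$. An internal edge has length at most $\mathrm{OPT}\le d(F_0)$, so it is not among them.

For $j=1,2,\dots$, let $P_j$ be the largest initial segment of edges that excludes $f_{j-1}$ and has length at most $d(f_{j-1})$. Let $f_j$ be its last edge. Lemma 4 finds both. Stop when $P_j$ is empty or $j=2+\lceil\log_2(6/\epsilon)\rceil$, and give weight 0 to this last segment.

The set $F$ of Lemma 5 is too long to fit in $P_1$, so $d(P_2)\le d(f_1)\le6\sigma$. Also, $P_{j+1}\cup\{f_j\}\subseteq P_j$ gives $d(P_{j+1})\le d(P_j)/2$. The edges of weight 0 thus have total length at most $\epsilon\sigma$. Running one more step if $\epsilon=1$, we may assume that this total is below $\sigma$, so none of them is crossing.

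By maximality of $P_j$, the edges after $P_j$ and up to $f_{j-1}$ have lengths in $[d(f_{j-1})/n^2,d(f_{j-1})]$. The edges after $f_0$ that have no weight yet have lengths in $[\tau,n^2\tau]$. Hence Lemma 6 applies to all remaining edges.

Property (W2) follows from Lemma 6 for single edges, together with the order of the three kinds of edges. Property (W3) is trivial if $w(A)=\infty$. Otherwise it follows from Lemma 6 after discarding the edges of weight 0. □

### 3.3. Phase 1: The Spanning Tree

We may assume $\gamma=2+\delta$ with $0<\delta\le1$. Set
$$\kappa=\delta/200,\qquad\theta=\kappa/18,\qquad\epsilon=\theta\kappa/10^5,$$
and let $w$ be given by Lemma 9. From here on, *proximal* means $(2+\delta/2)$-proximal. For proximal centers, (1), (W1), and (W2) give
$$w(x,c_i)<w(x,y)\qquad\text{for all }x\in C_i,\ y\notin C_i.\tag{3}$$
Let $T$ be a minimum spanning tree for $w$. Every edge on the tree path between $u$ and $v$ has weight at most $w(u,v)$.

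**Lemma 10** (cf. [3]). *Every cluster is connected in $T$.*

**Proof.** Suppose a tree path starting at the medoid $c_i$ leaves $C_i$ and re-enters it through an edge $(y,x)$, with $x\in C_i$. Then $w(x,y)\le w(x,c_i)$, contrary to (3). □

### 3.4. Phase 2: Removing the Edges

A small relative error on the edges of an expensive cluster might outweigh a cheap cluster entirely. We therefore optimize only over parts that are well separated relative to their radius.

#### 3.4.1. Admissible Solutions

**Definition 2** (admissibility). *Let $B\subsetneq X$ be connected in $T$ and let $z\in B$. The pair $(B,z)$ is admissible if every tree edge $(x,y)$ with $x\in B$ and $y\notin B$ satisfies:*

- **(A1)** *$w(x,z)<w(x,y)$;*
- **(A2)** *there is a point $y'$ with $w(y,y')<w(x,y)$ such that $w(u,z)<w(z,y')$ for all $u\in B$.*

*A solution is admissible if each part is admissible with its center. Its weight is $\sum_xw(x,z(x))$, which is finite by (A2).*

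**Lemma 11.** *The following hold:*

1. *If $(B,z)$ is admissible, then $d(u,z)\le4\,\mathrm{sep}(B)$ for all $u\in B$.*
2. *If $c_1,\dots,c_k$ are proximal and $d(s,c_i)\le\theta\,\mathrm{sep}(C_i)$, then $(C_i,s)$ is admissible.*

**Proof.** For the first claim, let $e$ be an edge leaving $B$ of length $\mathrm{sep}(B)$. If $w(e)=\infty$, then $w(u,z)<w(e)$ and (W2) suffices. Otherwise, the tree path between the ends of $e$ has an edge $(x,y)$ leaving $B$ with $0<w(x,y)\le w(e)$. By (A1), (A2), and (W2),
$$d(u,z)\le(1+\epsilon)\big(d(z,x)+d(x,y)+d(y,y')\big)\le3(1+\epsilon)^3d(e).$$

For the second claim, let $(x,y)$ leave $C_i$ with $y\in C_j$, and take $y'=c_j$. Note that $1/(1+\delta/2)\le1-\delta/3$. For $u\in C_i$, inequality (1) gives
$$d(x,s),\ d(y,c_j)\le(1-\delta/3+\theta)\,d(x,y),$$
$$d(u,s)\le(1-\delta/3+\theta)\,d(c_i,c_j),\qquad d(s,c_j)\ge(1-\theta)\,d(c_i,c_j).$$
Thus each required inequality compares a pair inside a cluster with a crossing edge more than $1+\epsilon$ times as long. It follows from (W1) and (W2). □

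**Lemma 12** (dynamic programming). *An admissible solution of minimum weight can be computed in polynomial time, without further comparisons.*

**Proof.** One exists by Lemmas 1 and 11. Root $T$. A *label* is one of the $O(n^2)$ pairs $(z,r)$, where $r=w(u,z)$ for some $u$. A vertex $v$ may carry this label if $w(v,z)\le r$, at price $w(v,z)$. The label may *end* at a tree edge if (A1) and (A2) hold there, with $r$ in place of $w(u,z)$.

For each vertex, label, and $j<k$, compute the least price of labeling its subtree with $j$ cut edges, adding the children one at a time. A child either inherits the label of its parent or is cut off. A cut requires that both labels may end at the edge, and that the child's subtree contains the child's center but not the parent's. These rules place every center in its own part and generate exactly the admissible solutions. □

#### 3.4.2. The Gap Property

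**Lemma 13** (gap). *If an admissible solution has a partition other than $C^*$, then some admissible solution with partition $C^*$ has strictly smaller weight.*

**Proof.** Let $Z$ be the set of centers of the given solution, and write $b(x)=d(x,z(x))$.

**Step 1: A perturbation favoring the given solution.** Let $h(u,v)=d(z(u),z(v))$. This pseudometric vanishes within parts. For $u,v$ in different parts, both $h(u,v)$ and $d(u,v)$ are at least the separation of either part. Lemma 11 therefore gives
$$d(u,v)/9\le h(u,v)\le9d(u,v).\tag{4}$$
Define
$$d^\circ(u,v)=\min\Big\{(1+\kappa)d(u,v),\ \min_{z\in Z}\big(d(u,z)+d(z,v)\big)\Big\},\qquad d^*=d^\circ+\kappa h.$$
The function $d^\circ$ is the shortest-path metric obtained by stretching all edges not incident to $Z$ by $1+\kappa$. So $d^*$ is a metric. It satisfies $d\le d^*\le(1+10\kappa)d$ and $d^*(x,z(x))=b(x)$.

Hence $d^*$ is 2-stable with optimum $C^*$. Let $c_1,\dots,c_k$ be medoids *for $d^*$*. By Lemma 1 they are proximal for $d$, because $\gamma/(1+10\kappa)^2\ge2+\delta/2$. For $x\in C_i$, put
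$$a(x)=d(x,c_i),\qquad g(x)=d^*(x,c_i)-a(x)\ge0.$$

**Step 2: How the two partitions overlap.** A *piece* is a nonempty intersection of a part and a cluster. Pieces are connected in $T$. Let $B_i$ be the part containing $c_i$, and let $z_i$ be its center. Call $K_i=B_i\cap C_i$ a *main* piece, and call all other pieces *side* pieces. Let $t$ be the number of side pieces, and let $L$ be their union. We have $t\ge1$, since otherwise the two partitions coincide.

Every side piece contains the center of its part. Indeed, suppose the piece lies in $C_i$, and let $x$ be its vertex closest to $c_i$ along $T$. The next tree edge $(x,y)$ towards $c_i$ leaves the part. By (A1),
$$w(x,z(x))<w(x,y)\le w(x,c_i),$$
so $z(x)\in C_i$ by (3).

Exactly $k$ pieces contain a point of $Z$. Hence $J=\{i:z_i\notin C_i\}$ has exactly $t$ elements. Moreover, $Y=\bigcup_{i\in J}K_i$ is the set of points $x$ for which $(x,z(x))$ is crossing.

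At most $3t$ points of $Z$ lie in clusters that are not parts. Such a point is of one of three kinds, each occurring at most $t$ times:

- the center of a side piece;
- a center $z_i\in K_i$ such that $C_i$ contains a side piece;
- a center $z_i\in K_i$ such that $B_i$ contains some $K_j$ with $j\in J$.

**Step 3: The competing solution.** Let $\rho_i=\min\{\mathrm{sep}(B_i),\mathrm{sep}(C_i)\}$. Every edge leaving $K_i$ has length at least $\rho_i$. By Lemma 11 and (2),
$$a(x)\le8\rho_i\qquad\text{for }x\in K_i.\tag{5}$$
Call $i$ *kept* if $B_i=C_i$ or $d(z_i,c_i)\le\theta\rho_i$. In both cases $z_i\in K_i$. Give $C_i$ the center $s_i=z_i$ if $i$ is kept, and $s_i=c_i$ otherwise.

This solution is admissible: by assumption for the clusters with $B_i=C_i$, and by Lemma 11 for the rest. The two solutions give the same center to every point outside
$$N=X\setminus\bigcup_{i\text{ kept}}K_i .$$
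Note that $L\cup Y\subseteq N$. Put $G=b(N)-a(N)$.

To bound $G$, take the given solution and move the center of $B_i$ to $c_i$ for every kept $i$. Under $d^*$, points outside $N$ now pay exactly what they pay in the optimum. Points of $N\setminus Y$ still pay $b(x)$. If the center of a point $x\in Y$ moves, it moves by at most $\theta\rho_i\le\theta b(x)$, and the edge stays crossing. Lemma 2, applied to $d^*$ with parameter 2, gives
$$a(N)+g(N)\le b(N\setminus Y)+\tfrac{1+\theta}2\,b(Y).$$
Therefore
$$G\ge g(N)+b(Y)/3\ge\sigma/3 .\tag{6}$$

**Step 4: Bounding $a(N)$ by a multiple of $G$.** For $x\in Y$ we have $a(x)\le b(x)$ by (1). For $x\in L$ we have $g(x)\ge\kappa a(x)/9$ by (4). Thus
$$a(Y)\le3G,\qquad a(L)\le9G/\kappa.\tag{7}$$

Let $\lambda=\min_j|C_j|\,\mathrm{sep}(C_j)$, and consider $i\in J$. Each $x\in K_i$ has $b(x)\ge\mathrm{sep}(C_i)$. Each $x\in C_i\setminus K_i$ has
$$a(x)\ge\mathrm{sep}(B_i)\ge d(c_i,z_i)/4\ge\mathrm{sep}(C_i)/4 .$$
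Summing over $J$ gives
$$t\lambda\le b(Y)+4a(L)\le40G/\kappa.\tag{8}$$

Next, for every $i$ and every $z\in C_i$,
$$\sum_{x\in C_i}\max\{0,\ d^*(x,c_i)-d^*(x,z)\}\le4\lambda.\tag{9}$$
To see this, let $j$ attain $\lambda$. If $j=i$, every term is at most $4\,\mathrm{sep}(C_i)$ by (2). If $j\ne i$, then (2) gives another medoid within $d^*$-distance $4\,\mathrm{sep}(C_j)$ of $c_j$. Closing $c_j$ and sending $C_j$ to that medoid costs at most $4\lambda$, while opening $z$ saves the left-hand side of (9). So (9) follows from optimality.

Now take $x\in N\setminus(L\cup Y)$. It lies in some $K_i$ with $i$ not kept. If $d^\circ(x,c_i)=(1+\kappa)a(x)$, then $g(x)\ge\kappa a(x)$. Such points contribute at most $G/\kappa$ to $a(N)$.

Otherwise, some $z\in Z$ satisfies
$$d^\circ(x,c_i)=d(x,z)+d(z,c_i)<(1+\kappa)a(x).$$
By (1), $z$ lies in $C_i$, which is not a part. Also $d(z,c_i)\ge\theta\rho_i$, because either $z\notin B_i$, or $z=z_i$ and $i$ is not kept. Finally, $d^\circ(x,z)=d(x,z)$ and $h(x,z)=h(c_i,z)\le9d(c_i,z)$. Using (5),
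$$d^*(x,c_i)-d^*(x,z)\ge(1-9\kappa)\,d(z,c_i)\ge\theta\rho_i/2\ge\theta a(x)/16 .$$
By Step 2, there are at most $3t$ choices for $z$. By (9) and (8), these points contribute at most
$$\frac{16}\theta\cdot3t\cdot4\lambda\le\frac{7680\,G}{\theta\kappa}.$$
Together with (7), we obtain $a(N)\le8000\,G/(\theta\kappa)$.

**Step 5: Comparing the weights.** Let $A$ and $A'$ be the sets of edges joining the points of $N$ to their centers in the given and the competing solution, respectively. Then $d(A)=b(N)$.

If $x\in N\cap C_i$ and $i$ is kept, then $x\in L$ and $d(x,s_i)\le a(x)+\theta\rho_i\le(1+\theta)a(x)$. Every other point of $N$ pays $a(x)$ in the competing solution. By (7),
$$d(A')\le a(N)+\theta a(L)\le a(N)+G/2 .$$
Hence $d(A)-d(A')\ge G/2$. On the other hand, (6) and Step 4 give
$$\epsilon\big(d(A')+\sigma\big)\le\epsilon\cdot10^4\,G/(\theta\kappa)=G/10 .$$
Since $G>0$, property (W3) gives $w(A)>w(A')$. □

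#### 3.4.3. Putting Things Together (Proof of Theorem 1)

Sorting takes $O(n^2\log n)$ low-cost operations and succeeds with probability at least $1-1/n$. Phase 0 then takes $O(\log^2n)$ high-cost operations by Lemma 9. Phases 1 and 2 make no comparisons and run in polynomial time by Lemma 12. By Lemma 13, the output has partition $C^*$. □

### 3.5. A Matching Lower Bound

The order of the distances does not determine a good clustering [7]. We now count how much information it can miss, even on stable instances.

**Theorem 3.** *Fix $\gamma\ge1$ and $c\in(0,1/2)$, and let $n^c\le k\le n^{1-c}$. Suppose an algorithm may compare single edges for free, with or without noise, and may ask arbitrary yes/no questions at high cost. If it solves every γ-stable instance with probability at least $1/2$, then it asks $\Omega(\log^2n)$ high-cost questions in the worst case.*

**Proof.** Let
$$q=\lceil12\gamma\rceil,\qquad \ell=\Big\lfloor\tfrac12\log_q\tfrac n{2k}\Big\rfloor,\qquad s=\Big\lfloor\tfrac{k-1}{3\ell}\Big\rfloor .$$
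For large $n$, we have $\ell=\Theta(\log n)$ and $s=n^{\Omega(1)}$.

For $0\le i<2\ell$ and $1\le j\le s$, create a *pair* of blocks, each block with $q^i$ points. This uses at most $sq^{2\ell}\le n/2$ points. Divide the other points into $k-3\ell s$ nonempty single blocks. A *unit* is a pair or a single block.

Choose $k_0,\dots,k_{2\ell-1}\in\{0,\dots,s\}$ with $k_{2i}+k_{2i+1}=s$ for $0\le i<\ell$. Call the pair $(i,j)$ *heavy* if $j\le k_i$. There are $\ell s$ heavy pairs and $k-\ell s$ units. Define an ultrametric as follows:

- Within a block, the distance is $\xi=q^{-2\ell}/(\gamma n)$.
- Between the blocks of pair $(i,j)$, it is $q^{-i}(2-j/s)$, multiplied by $4\gamma$ if the pair is heavy.
- Between different units, it is $4\gamma n$.

The *target* partition splits each heavy pair into its blocks and leaves the other units whole. We show that it is the unique optimum under every γ-perturbation.

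The target costs less than $3n$, so no optimal part meets two units. Suppose an optimum leaves $u$ heavy pairs whole. Then it splits at most $u$ of the non-heavy units. On the heavy pairs and these split units, it pays at least $4u$, while the target pays at most $2u+n\xi<2u+1$. On the remaining units the two partitions agree. So $u=0$, each heavy pair holds exactly two parts, and each other unit holds one. These two parts are the blocks, since one edge between the blocks already costs more than $n\xi$.

We have obtained $(s+1)^\ell$ stable instances with distinct optima. In all of them, the distances between paired blocks strictly decrease in the lexicographic order of $(i,j)$. Hence comparisons of single edges cannot distinguish the instances.

Once the random coins and errors are fixed, $h$ yes/no answers lead to at most $2^h$ outputs. Averaging over the instances gives $2^h\ge(s+1)^\ell/2$, so $h=\Omega(\log^2n)$. □

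## 4. Small Radius without Same-Cluster Queries

Call an instance *separated* if every internal edge is strictly shorter than every crossing edge. Theorems 5 and 6 of [1] assume a γ-stable instance, with $\gamma\geq2$, in which twice the largest cluster radius is at most $\gamma-1$ times the smallest distance. Such instances are separated by [1] (Lemma 9).

**Theorem 4.** *In every separated instance, the optimal partition can be found in polynomial time, with probability at least $1-7/n$, using $O\langle\log n,\ nk\log n\rangle$ operations. All operations compare single edges.*

### 4.1. The Algorithm

To *link* a set $S$ of at least $k$ points, sort its edges by Lemma 3. Then use Lemma 4 to find the smallest initial segment that leaves $k$ components. Let $s=\lceil\sqrt{nk}\,\rceil>k$, and start with $U=X$.

**Filtered Single-Linkage:**

1. Do the following twice, skipping it if $|U|\le s$:
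   - Link a uniformly random $s$-element subset of $U$, and choose a root in each component. Find the longest edge $f$ joining a sampled point to its root.
   - Sort the edges between these roots and $U$, and find those of length at most $d(f)$.
   - Remove the roots from $U$. Also remove every point joined to a root by such an edge, and attach it to one such root.
2. Link the set consisting of $U$ and all roots. Put each attached point in the component of its root.

### 4.2. Analysis (Proof of Theorem 4)

Within any set $S$, the internal edges form an initial segment that leaves at most $k$ components. So linking uses only internal edges. It follows that $f$ is internal, and so is every edge used to attach a point. The set linked in the last step therefore meets every cluster. Its $k$ components are its intersections with the clusters, and the output is correct.

In one filtering round, the removed set contains the sample and is determined by the $k$ roots and $f$. There are at most $(en/k)^kn^2$ possibilities for it. A fixed set that misses a fraction $\varphi$ of $U$ contains the sample with probability at most $e^{-\varphi s}$. Hence, except with probability $1/n$, the surviving fraction is at most
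$$\varphi=\frac{k\ln(en/k)+3\ln n}{s}\le4\sqrt{k/n}\,\ln(en/k).$$
After two rounds, $|U|\le\max\{s,\ 16k\ln^2(en/k)\}=O(\sqrt{nk})$. The algorithm thus sorts at most five sets of $O(nk)$ edges, and calls Lemma 4 a constant number of times.

It remains to handle the persistent errors, since an edge may be sorted more than once. Fix the coins used for sampling. Whenever a sort succeeds, Lemma 4 makes the result depend only on the true order. So, up to the first failure, the algorithm sorts the same sets as an error-free run. These sets are independent of the errors, and Lemma 3 applies to each. A union bound over five sorts and two samples completes the proof. □

## 5. Conclusions, Extensions, and Open Questions

For fixed $\gamma>2$, and with noisy comparisons of single distances, the worst-case number of exact comparisons needed to solve stable *k*-medoids is $\Theta(\log^2n)$.

### 5.1. Query Model

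Sums of distances are compared only in Phase 0, and only at high cost. Theorem 3 shows that some information beyond the order of the distances is necessary. It does not apply to algorithms that compare sums at low cost.

### 5.2. Error Model

Errors enter only through Lemma 3. Our upper bounds therefore hold in any error model with the same sorting guarantee. In particular, the version of that lemma in [9] extends them to every constant $p<1/4$.

### 5.3. Open Questions

- Does Theorem 1 hold at $\gamma=2$, with ordinary sets and polynomial time?
- Can its low-cost bound be reduced to $\tilde O(nk)$ without separation, keeping $O(\log^2n)$ high-cost operations?
- What is the optimal high-cost complexity when $k$ is constant?
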